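# The Price of Consistency in MDL Causal Discovery with Contexts and Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Description Length (MDL) methods for non-stationary data, such as SpaceTime, encode each causal mechanism separately in each of its contexts and regimes. A natural improvement is to use a better code, one that spends little on simple mechanisms and more on complex ones. We show how far this can go before consistency is lost.

We study additive Gaussian noise models in which only one variable's mechanism changes, and whose nonlinear parts are $\beta$-Hölder functions of $d$ lagged parents, for non-integer $\beta$. Suppose a code has redundancy $O(n^{1-\eta})$ on each mechanism, for some $\eta>0$. If its score is consistent, then for infinitely many $n$ its redundancy on one of two fixed *linear* mechanisms is at least of order $n^{d/(2\beta+d)}$. This is the worst-case rate of the whole class. We attain this rate with a code that consistently recovers the direction and the partitions, given the skeleton and the environment boundaries. The same argument shows that a Gaussian process score that may switch off the nonlinear part of its kernel is inconsistent. The examples are non-generic, but they are faithful in every environment and their direction is identifiable.

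## Introduction

Changes in a system help to reveal its causal structure. Suppose that a river's response to rain varies with the season, while the process that generates the rain does not. In the causal direction only one mechanism then needs several descriptions. In the opposite direction both typically do.

SpaceTime (Mameche et al. 2025) turns this observation into a score. It groups datasets into *contexts* and time points into *regimes*, encodes each variable given its parents in each group with a Gaussian process (GP), and adds up the code lengths. Its consistency theorem states that the true model minimizes this sum in the limit.

A GP with a fixed kernel pays a nonparametric model cost even when the mechanism is linear. One could reduce this cost by learning the kernel, by mixing over model classes, or by replacing the GP altogether. Since MDL is motivated as an approximation to Kolmogorov complexity, one would expect better compression to preserve the guarantee.

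We show that it does not. Fig. 1 gives the reason. We arrange distributions in a grid in which every row is a time series with direction $X\to Y$, and every column is a pair of contexts with direction $Y\to X$. If we add up the score differences of all rows and columns, the cost of encoding either variable given the other cancels exactly. The remaining terms force an error whenever a complex mechanism costs much more than two simple ones.

| | regime $0$ | regime $1$ | $\cdots$ | regime $K$ | direction of row |
|---|---|---|---|---|---|
| **context $0$** | $f_0,\ f_0$ | $f_0,\ f_h$ | $\cdots$ | $f_0,\ f_h$ | $X\to Y$ |
| **context $1$** | $f_1,\ f_0$ | $f_1,\ f_h$ | $\cdots$ | $f_1,\ f_h$ | $X\to Y$ |
| **direction of column** | $Y\to X$ | $Y\to X$ | $\cdots$ | $Y\to X$ | |

*Figure 1: Each cell lists the laws of $X$ and of $Y$ given their lagged parents. The mechanisms $f_0,f_1$ are linear and $f_h$ is nonlinear. The residual correlation of $X$ and $Y$ differs between regimes.*

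**Contributions.** We prove three results about scores that encode contexts and regimes separately. The first two assume redundancy $O(n^{1-\eta})$ on the nonlinear mechanisms involved.

1. A consistent score cannot, at all large sample sizes, charge a nonlinear mechanism more than an absolute constant times what it charges two linear ones (Theorem 1). This rules out GP scores with a linear option (Corollary 1).
2. On a Hölder class, a consistent score must infinitely often pay the minimax redundancy on a linear mechanism (Theorem 2).
3. This rate is attained when the skeleton and the environment boundaries are given (Theorem 3).

The lower bounds need no Bayesian form and no computability. They place no restriction on how $Y$ is scored when $X$ is among its parents, or conversely. They hold even if the correct partitions are supplied for both graphs.

## Related Work

Causal inference by compression builds on Janzing and Schölkopf (2010). Marx and Vreeken (2021) connect it to two-part MDL, and point out that letting a conditional code use the covariates can erase the causal asymmetry. Dhir, Power, and van der Wilk (2024) analyze the Bayesian version and its dependence on the prior. Mameche, Kaltenpoth, and Vreeken (2023) and Wendong, Buchholz, and Schölkopf (2025) study compression across environments. That a change in a single mechanism identifies a direction is known; see Perry, von Kügelgen, and Schölkopf (2022).

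Known failures of such scores concern particular codes or misspecified models. Csiszár and Shields (2000) show that standard Bayesian and MDL estimators of Markov order fail on a uniform source. Grünwald and Langford (2007) treat misspecified classification. Schultheiss and Bühlmann (2023) show that Gaussian scores can reverse an edge when the noise is not Gaussian. Our main examples have Gaussian noise, and our bounds cover all codes with the stated redundancies.

The closest result in spirit is that of Yang (2005), who shows that consistent selection of a regression model is incompatible with minimax-rate estimation. In our problem, consistency is compatible with minimax-rate compression. It is incompatible with compressing simple mechanisms at a better rate. We know of no earlier bound of this kind. One ingredient is classical: every code is costly on most members of a large class (Rissanen 1984; Merhav and Feder 1995). We prove the version we need in Lemma 3.

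## Theoretical Framework

We work with a small special case of the SpaceTime setting. Lower bounds for it carry over to any model class that contains it. Logarithms are natural.

### Problem Setting

We observe real variables $X_t,Y_t$ and a vector $Z_t\in\mathbb R^d$ with $d\ge1$. An *observation* is a triple $(Z_{t-1},X_t,Y_t)$, written $(Z,X,Y)$. Observations are independent.

The data fall into finitely many *environments*, each containing $n$ observations with a common law. An environment may be a group of datasets or a set of time intervals. Our arguments depend only on $n$, so both the number of datasets and their length may grow.

We compare two Markov equivalent window graphs. In both, the coordinates of $Z$ are roots and are lagged parents of $X$ and $Y$. One graph has the instantaneous edge $X\to Y$, and the other has $Y\to X$.

A *candidate* consists of one of these graphs and partitions $\Pi_X,\Pi_Y$ of the environments. As in Eq. (2) of Mameche et al. (2025), its score is

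$$
\sum_{U\in\{X,Y\}}\ \sum_{B\in\Pi_U} L\big(U_B\mid \mathrm{pa}(U)_B\big). \tag{1}
$$

Here $U_B$ lists the observations in block $B$ in a fixed order, and $L$ is real-valued and measurable. We omit the terms for $Z$, which are the same for all candidates.

The *correct partitions* for a graph group together the environments in which the respective conditional is the same. A score is *consistent* on a class of models if, for each model, the true graph with its correct partitions minimizes (1) with probability tending to one.

**Definition 1 (Code).** $L$ is a code if $\int e^{-L(u\mid w)}\,du\le1$ for every list $w$ of parent values. If observation $i$ has true conditional density $p_i$, the *excess length* is

$$
\rho=L(u\mid w)+\sum_i\log p_i(u_i\mid w_i).
$$

Markov's inequality gives the no-hypercompression bound $\Pr(\rho\le -s)\le e^{-s}$ (Grünwald 2007). Hence

$$
\mathbb E\rho^-\le1,\qquad \mathbb E\rho^+\le \mathbb E\rho+1. \tag{2}
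$$

For a mechanism $f$ of one variable given $Z$, let $\rho_n(f)$ be the excess length on $n$ i.i.d. observations. Its mean $R_n(f)\ge0$ is the *redundancy*, and $m_n(f)$ denotes a median. The code has *polynomial redundancy* at $f$ if $R_n(f)=O(n^{1-\eta})$ for some $\eta>0$, which may depend on $f$.

For the lower bounds we assume only the following.

**Assumption 1 (Coding).** The terms $L(X\mid Z)$ and $L(Y\mid Z)$ are computed with the same code. The terms $L(Y\mid X,Z)$ and $L(X\mid Y,Z)$ are arbitrary.

### Causal Model

**Definition 2 (Single-Shift Model).** In every environment, $Z\sim N(0,I_d)$, and $(X,Y)$ given $Z$ is Gaussian with a continuous mean and a nonsingular covariance that does not depend on $Z$. The law is faithful to the two graphs. Exactly one of the four conditionals

$$
X\mid Z,\qquad Y\mid X,Z,\qquad Y\mid Z,\qquad X\mid Y,Z
$$

is the same in all environments. The true graph is the one that contains this conditional.

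These models meet the six assumptions stated in the main text of Mameche et al. (2025), for any kernel whose function space contains their regression functions. In particular, changes are independent because only one variable's mechanism changes. The opposite graph does not have independent changes, as the next lemma shows.

**Lemma 1 (Identifiability).** *In a single-shift model, let $\Pi$ group the environments by their joint law. The correct partitions of the true graph are $\Pi$ and the trivial partition. Those of the other graph are $\Pi$ and a partition with at least two blocks that $\Pi$ refines.*

The true graph therefore has strictly fewer mechanisms. All proofs are in the Appendix.

## Limits of Causal Discovery with Contexts and Regimes

We first construct the grid and derive a bound for any fixed nonlinearity. We then apply it to GPs and to smoothness classes.

### A Grid of Contexts and Regimes

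Call $h:\mathbb R^d\to[-1,1]$ *admissible* if it is continuous, is not identically zero, and tends to zero at infinity. Let $S=Z_1+\dots+Z_d$, and define

$$
f_0=N(S,1),\qquad f_1=N(1+S,1),\qquad f_h=N(S+h(Z),1).
$$

For $k\in\{0,1\}$ and $l\in\{0,\dots,K\}$, cell $(k,l)$ has the law

$$
X=k+S+\varepsilon,\qquad Y=S+\mathbf 1_{\{l\ge1\}}\,h(Z)+\varepsilon'. \tag{3}
$$

Here $(\varepsilon,\varepsilon')$ is a centered Gaussian pair, independent of $Z$, with unit variances and correlation $b_l=1/(l+2)$. Regressing either of $X,Y$ on the other and on $Z$ turns (3) into a structural model with independent additive Gaussian noises.

**Lemma 2 (Grid).** *For admissible $h$, each row is a single-shift model with direction $X\to Y$, and each column is a single-shift model with direction $Y\to X$. Two cells in the same row or column differ both in $Y\mid X,Z$ and in $X\mid Y,Z$.*

We write $r_n=\max\{R_n(f_0),R_n(f_1)\}$ for the cost of the two linear mechanisms.

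**Theorem 1 (No Discount for Simple Mechanisms).** *Let Assumption 1 hold and let $h$ be admissible. Suppose that $R_n(f_h)=O(n^{1-\eta})$ for some $\eta>0$, and that*

$$
m_{2n}(f_h)\ \ge\ 1000\,(1+r_n)\qquad\text{for all large } n. \tag{4}
$$

*Let $K=2J$ for an integer $J\ge20$ with $J^\eta>8$. Then in one of the $K+3$ row and column models, for infinitely many $n$, the wrong graph scores strictly better than the true graph with probability at least $1/(5(K+3))$. Both graphs are scored with their correct partitions.*

Searching over more graphs, changepoints or partitions cannot repair this, since the better candidate remains available. The proof also tolerates additional penalties of size $o(m_{2n}(f_h))$.

### MDL with Gaussian Processes

SpaceTime uses

$$
L(u\mid w)=\min_{g}\Big\{-\log N\big(u;\,g(w),\sigma^2I\big)+\|g\|_\kappa^2\Big\}+\tfrac12\log\det\big(I+\sigma^{-2}G\big), \tag{5}
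$$

where $G$ is the Gram matrix of the kernel $\kappa$ and $g$ ranges over its reproducing kernel Hilbert space (RKHS). With $\frac12\|g\|^2_\kappa$ in place of $\|g\|^2_\kappa$, this is the negative log marginal likelihood (Kakade, Seeger, and Foster 2005). So (5) is a code.

Now consider the kernels $1+z^\top z'+a\,\kappa_0((z-z')/\ell)$, where $\kappa_0$ is Gaussian or Matérn with $\kappa_0(0)=1$. A *GP with a linear option* minimizes (5) over polynomially many triples $(a,\ell,\sigma)$, including $(0,1,1)$ and $(1,1,1)$. It pays the logarithm of the number of triples for its choice.

**Corollary 1 (Learning the Kernel).** *Let Assumption 1 hold, and let $\mathcal H$ be an infinite-dimensional linear space of continuous functions that vanish at infinity. Suppose that $r_n=O(\log n)$, and that the code has polynomial redundancy at $f_h$ for every admissible $h\in\mathcal H$. Then the score is inconsistent on a row or column model with $h\in\mathcal H$. This applies to every GP with a linear option, with $\mathcal H$ the RKHS of $\kappa_0$.*

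### MDL for Smoothness Classes

Fix a non-integer $\beta>0$ and put

$$
\theta=\frac{d}{2\beta+d}.
$$

Let $\mathcal F_\beta$ consist of the mechanisms $N(\alpha+\gamma^\top w+h(z),\sigma^2)$, where $w$ lists all parents and

- $|\alpha|\le4$, $\|\gamma\|_\infty\le4$ and $\sigma^2\in[1/4,4]$;
- $h$ is supported in $[0,1]^d$ and has $\beta$-Hölder norm at most $4$.

Let $\mathcal M_\beta$ consist of the single-shift models whose four conditionals lie in $\mathcal F_\beta$ in every environment. The minimax redundancy of $\mathcal F_\beta$ has the classical order $n^\theta$, which our proofs also recover.

**Theorem 2 (Price of Consistency).** *There is $c=c(\beta,d)>0$ with the following property. Let Assumption 1 hold, and let the code have polynomial redundancy at every mechanism in $\mathcal F_\beta$ with parents $Z$. If the score is consistent on $\mathcal M_\beta$, then*

$$
\limsup_{n\to\infty}\ \frac{r_n}{n^{\theta}}\ \ge\ c .
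$$

*In particular, no score has polynomial redundancy on every $\mathcal F_\beta$ and is consistent on every $\mathcal M_\beta$.*

Any code can be improved to have $r_n\le\log3$, at an extra cost of at most $\log 3$ on any data, by mixing it with $f_0$ and $f_1$. For a code with polynomial redundancy on $\mathcal F_\beta$, the resulting score is therefore always inconsistent.

### Scope of the Examples

The grid is non-generic in two ways.

First, within a row, $K$ regimes share the conditional $Y\mid Z$ although the edge weight changes. The stated assumptions of SpaceTime allow this. Faithfulness of the changes between every pair of environments, as used by Perry, von Kügelgen, and Schölkopf (2022), excludes it. We claim no lower bound under that stronger condition.

Second, within a column, the mechanisms of both variables contain $h$, which cancels in $X\mid Z$. One might hope to escape Theorem 1 by requiring that the mechanisms of different variables share no information. With general noise, this does not suffice.

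**Proposition 1 (No Shared Information).** *Drop $Z$ and let $X,Y\in[0,1]$. Put $v(u)=2u-1$, and let $q\not\equiv1$ be a positive continuous density with mean $1/2$. Give cell $(k,l)$ the density*

$$
q_l(y)\Big(1+\tfrac k4v(x)+b_l\,v(x)v(y)\Big),\qquad q_0=1,\quad q_l=q\ \text{ for } l\ge1 .
$$

*In each row only the marginal of $X$ is invariant, and in each column only the marginal of $Y$ is invariant. In all these models the true mechanisms of $X$ are fixed polynomials that do not involve $q$. Theorem 1 holds for this grid with $(f_0,f_1,f_h)$ replaced by $(1,\ 1+v/4,\ q)$.*

## A Consistent Code

The lower bound suggests charging every mechanism the same amount. We construct a code that does so. For a block of $N$ observations we proceed in three steps.

**Base code.** Take a minimal net of $\mathcal F_\beta$ with mesh $N^{-\beta/(2\beta+d)}$ in the parameters $\alpha,\gamma,\sigma^2$ and in the supremum norm of $h$. Let $L_0$ be the code length of the uniform mixture over this net.

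**Estimated loss.** Divide $[0,1]^d$ into $\lceil (N^\theta\log N)^{1/d}\rceil^d$ equal cubes. Regress the response on a constant, the parents, and the piecewise polynomials in $z$ of degree $\lfloor\beta\rfloor$ on these cubes. If the design has rank $p$ and the residual sum of squares is $\mathrm{RSS}$, put

$$
\hat L=\frac N2\log\frac{2\pi e\,\mathrm{RSS}}{N-p}.
$$

**Equalization.** Let $L$ be the point of $[L_0,\ L_0+2\lambda N^\theta]$ closest to $\hat L+\lambda N^\theta$. If $\hat L$ is undefined, let $L=L_0$. Since $L\ge L_0$, this is a code.

**Theorem 3 (Attainability).** *For a large enough constant $\lambda=\lambda(\beta,d)$, this code has redundancy $O(n^\theta)$ uniformly over $\mathcal F_\beta$. For every model in $\mathcal M_\beta$, with probability tending to one, the true graph with its correct partitions is the unique minimizer of (1) over both graphs and all partitions of the environments.*

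Thus the exponent in Theorem 2 is optimal, and the models used to prove it can all be learned.

## Conclusion

We asked how much the code in the SpaceTime objective can be improved while keeping consistency. For orienting an edge in partially linear Gaussian models, and among codes with polynomial redundancy, the answer is exact in order. A consistent code can be minimax optimal, but it must infinitely often pay the minimax cost on a linear mechanism.

The cause is the separate encoding of contexts and regimes, which charges repeatedly for structure that does not change. Objectives that share this structure across blocks lie outside our lower bound, as do procedures that orient edges by invariance tests. Whether an objective of the first kind can be both adaptive and consistent remains open.

## Appendix

### Proof of Lemma 1

By symmetry, let the true direction be $X\to Y$. One of its two conditionals is invariant, so the other determines the joint law and has partition $\Pi$. By definition $Y\mid Z$ is not invariant. It remains to show that two environments with the same $X\mid Y,Z$ have the same joint law.

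Suppose that $X\mid Z$ is invariant. Write $X\mid Y,Z$ as $N(g(Z)+bY,\sigma^2)$, where $b\ne0$ by faithfulness. If $Y\mid Z$ is $N(\mu(Z),s^2)$, then $X\mid Z$ is $N(g+b\mu,\ \sigma^2+b^2s^2)$. This determines $\mu$ and $s^2$.

Suppose instead that $Y\mid X,Z$ is invariant. The ratio $p(y\mid x,z)/p(x\mid y,z)$ equals $p(y\mid z)/p(x\mid z)$. Normalizing it in $y$ recovers $p(y\mid z)$. ∎

### Proof of Lemma 2

**Invariances.** In cell $(k,l)$, the conditional $X\mid Z$ is $f_k$. The conditional $Y\mid Z$ is $f_0$ for $l=0$, and $f_h\ne f_0$ otherwise. With $\mu_X,\mu_Y$ the means given $Z$, the other two conditionals have means

$$
\mu_Y+b_l(X-\mu_X)\qquad\text{and}\qquad \mu_X+b_l(Y-\mu_Y).
$$

Within a row their slopes $b_l$ are distinct. Within a column their intercepts differ by $b_l$ and by $1$, respectively. So only $X\mid Z$ is invariant in a row, and only $Y\mid Z$ in a column.

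**Faithfulness.** It suffices to check pairs of variables. We must show that adjacent variables are dependent given any set, and that $Z_i,Z_j$ are dependent given any set that contains $X$ or $Y$.

First omit $h$, so that the law is Gaussian. Condition on some coordinates of $Z$, and let $s$ coordinates remain. For a remaining coordinate $Z_j$,

$$
\operatorname{Cov}(X,Y)=s+b_l,\qquad \operatorname{Cov}(Z_j,X)=1,\qquad \operatorname{Cov}(Z_j,X\mid Y)=\frac{1-b_l}{s+1},
$$

and likewise with $X$ and $Y$ exchanged. The covariance of two remaining coordinates given $X$, $Y$ or both is $-\mathbf 1^\top C^{-1}\mathbf 1$, where $C$ is the covariance matrix of these additional conditioning variables. None of these quantities is zero.

Now include $h$, and consider an independence statement that mentions some $Z_j$. Let $p$ be the density of the variables it mentions, and $p_0$ their density without $h$. Both are positive and continuous. Add $t$ to $z_j$, and also to $x$ and $y$ where they occur. Since $h$ vanishes at infinity, dominated convergence gives $p/p_0\to1$ pointwise as $t\to\infty$.

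Conditional independence would make every mixed second difference of $\log p$ in the two tested variables vanish. The corresponding difference of the quadratic $\log p_0$ is nonzero and does not depend on $t$. This is a contradiction.

The only statement that mentions no $Z_j$ is the independence of $X$ and $Y$. It fails because

$$
\operatorname{Cov}(X,Y)=d+b_l+\mathbb E[S\,h(Z)]\ge d+b_l-\sqrt d>0. \qquad ∎
$$

### Proof of Theorem 1

Write $m_N=m_N(f_h)$.

**Step 1: Sample sizes.** We claim that infinitely many $n$ of the form $J^i$ satisfy

$$
m_{Kn}\le \frac K{16}\,m_{2n}. \tag{6}
$$

Otherwise $m_{2J^{i+1}}>(J/8)\,m_{2J^i}$ for all large $i$. These medians are eventually positive by (4), so $m_{2J^i}\ge c'(J/8)^i$ for some $c'>0$ and all large $i$. But (2) gives $m_N\le2(R_N(f_h)+1)$, so $m_{2J^i}=O(J^{i(1-\eta)})$. This contradicts $J^\eta>8$.

Fix a large $n$ that satisfies (4) and (6), and put $m=m_{2n}$.

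**Step 2: Cancellation.** Draw $n$ observations in each cell, independently. Use the same cell samples for the row and column models. For each model, subtract the score of the wrong graph from that of the true graph, both with their correct partitions. Let $T$ be the sum of these $K+3$ differences.

For a set $B$ of cells, abbreviate $L_X(B)=L(X_B\mid Z_B)$ and $L_Y(B)=L(Y_B\mid Z_B)$. Let $\delta_{kl}$ be $L(Y\mid X,Z)-L(X\mid Y,Z)$, evaluated on cell $(k,l)$. Let $A_k=\{(k,l):l\ge1\}$. By Lemma 2, the difference for row $k$ is

$$
L_X(\text{row }k)-L_Y(k,0)-L_Y(A_k)+\sum_l\delta_{kl},
$$

and the difference for column $l$ is

$$
L_Y(\text{column }l)-L_X(0,l)-L_X(1,l)-\sum_k\delta_{kl}.
$$

All $\delta_{kl}$ cancel in $T$. In what remains, every value of $X$ and of $Y$ is encoded once with a positive sign and once with a negative sign. The true log-densities therefore cancel too, and we may replace code lengths by excess lengths:

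$$
\begin{aligned}
T={}&\sum_{l=1}^K\rho_Y(\text{column }l)-\sum_k\rho_Y(A_k)\\
&+\rho_Y(\text{column }0)+\sum_k\rho_X(\text{row }k)\\
&-\sum_k\rho_Y(k,0)-\sum_{k,l}\rho_X(k,l).
\end{aligned} \tag{7}
$$

**Step 3: The nonlinear terms.** The $K$ variables $\rho_Y(\text{column }l)$ with $l\ge1$ are independent copies of $\rho_{2n}(f_h)$. By Hoeffding's inequality, at least $K/4$ of them are at least $m$, except with probability $e^{-K/8}\le e^{-5}$.

The two variables $\rho_Y(A_k)$ are independent copies of $\rho_{Kn}(f_h)$. With probability at least $1/4$, both are at most $m_{Kn}$, and hence at most $Km/16$ by (6).

These two events hold together with probability at least $1/4-e^{-5}$.

**Step 4: The remainder.** Let $V$ be the sum of the negative parts of the $K+3$ terms that enter (7) with a plus sign, and of the positive parts of the $2K+4$ excess lengths in its last line. Each of the latter is distributed as $\rho_n(f_0)$ or $\rho_n(f_1)$. By (2),

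$$
\mathbb EV\le K+3+(2K+4)(1+r_n)\le4K(1+r_n).
$$

Markov's inequality and (4) give $\Pr(V\ge Km/8)\le0.032$. On the event of Step 3,

$$
T\ge \frac{Km}4-\frac{Km}8-V=\frac{Km}{8}-V .
$$

Hence $\Pr(T>0)\ge1/4-e^{-5}-0.032>1/5$. This last inequality has slack, so for large $n$ it survives a change of $T$ by $o(m)$.

If $T>0$, the wrong graph wins strictly in at least one of the $K+3$ models. So one model has error probability at least $1/(5(K+3))$. There are finitely many models, so the same one does so for infinitely many $n$. ∎

### Proof of Proposition 1

We have $\int v=\int q_lv=0$, and the bracket is at least $1/4$. So each cell has a positive density with marginals $1+kv(x)/4$ and $q_l(y)$. The variables are dependent because $b_l\neq0$.

The conditional $X\mid Y$ is the bracket, which determines $(k,l)$. The conditional $Y\mid X$ is

$$
q_l(y)\Big(1+\frac{b_l\,v(x)v(y)}{1+kv(x)/4}\Big).
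$$

Dividing by its value at $x=1/2$ shows that it also determines $(k,l)$. The four conditionals thus have the same pattern of equalities as in Lemma 2. The true mechanism of $X$ is $1+kv(x)/4$ in a row and the bracket in a column, and neither involves $q$.

The proof of Theorem 1 uses only this pattern and the laws of the marginal samples, so it applies unchanged. ∎

### Costly Mechanisms

Below, $\|\cdot\|$ is the $L^2$ norm under the law of $Z$.

**Lemma 3.** *Let $h$ be a random function with $|h|\le1$. Suppose that for every large $n$ there are random functions $h^1,\dots,h^{M_n}$, each distributed as $h$, that always satisfy*

$$
n\,\|h^u-h^{u'}\|^2\ge32\log M_n\qquad(u\ne u').
$$

*Suppose also that $\sum_nM_n^{-1/2}<\infty$. Then for any code, almost every $h$ is nonzero and satisfies $m_n(f_h)\ge\frac12\log M_n$ for all large $n$.*

*Proof.* Fix $n$, write $M=M_n$, and condition on $h^1,\dots,h^M$. Let $p_u$ be the density of $n$ observations under $f_{h^u}$, including the covariates. Let $W$ be $e^{-L}$ times the covariate density, so that $\int W\le1$.

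Since $e^{-x}\le1-x/2$ on $[0,1]$, for $u\ne u'$ we have

$$
\int\sqrt{p_up_{u'}}=\Big(\mathbb E\,e^{-(h^u-h^{u'})^2/8}\Big)^n\le e^{-n\|h^u-h^{u'}\|^2/16}\le M^{-2}.
$$

Partition the sample space into sets $D_u$ on which $p_u$ is largest. A union bound gives $p_u(D_u^c)\le1/M$.

On the event $\rho_n(f_{h^u})\le\frac12\log M$ we have $p_u\le\sqrt M\,W$. So the probability of this event under $p_u$ is at most $1/M+\sqrt M\,W(D_u)$. Averaging over $u$ and over the random functions yields

$$
\mathbb E_h\Pr\big(\rho_n(f_h)\le\tfrac12\log M_n\ \big|\ h\big)\le2M_n^{-1/2}.
$$

This bound is summable. For almost every $h$ the conditional probability therefore tends to zero, which proves the claim about medians. Finally, at most one $h^u$ is zero, so $\Pr(h=0)\le1/M_n\to0$. ∎

### Proof of Corollary 1

**The general claim.** Choose linearly independent $\psi_1,\dots,\psi_p\in\mathcal H$ with $\sum_i|\psi_i|\le1$ and $p>8$. Let $h=\sum_it_i\psi_i$, with $t$ uniform on $[0,1)^p$.

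Put $b=\lfloor n^{1/4}\rfloor$. Shifting $t$ modulo one by the points of $\{0,1/b,\dots,(b-1)/b\}^p$ gives $M_n=b^p$ functions, each distributed as $h$. The Gram matrix of the $\psi_i$ in $L^2$ is positive definite, so the squared distances between these functions are at least a constant times $n^{-1/2}$.

Lemma 3 now yields an admissible $h\in\mathcal H$ with $m_{2n}(f_h)\ge(p/9)\log n$ for large $n$. Since $r_n=O(\log n)$, condition (4) holds for large enough $p$, and Theorem 1 applies.

**The GP.** For $\sigma=1$, inserting the true regression function $g$ in (5) bounds the excess length by

$$
\|g\|_\kappa^2+\tfrac12\log\det(I+G)+O(\log n).
$$

For $a=0$, the matrix $G$ has rank at most $d+1$ and expected trace $(d+1)n$. Jensen's inequality gives $r_n=O(\log n)$.

For $a=\ell=1$, the function $S+h$ has finite norm. The map $G\mapsto\log\det(I+G)$ is subadditive on positive semidefinite matrices, so it suffices to bound it for the Gram matrix $G_0$ of $\kappa_0$.

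The feature map of $\kappa_0$ satisfies $\|\phi(z)-\phi(z')\|_{\kappa_0}^2\le C|z-z'|^s$ for some $s>0$. Take a grid of mesh $\epsilon=n^{-1/(2d)}$ in $[-\log n,\log n]^d$. Project the features onto the span of the grid features and onto its orthogonal complement. This gives $G_0=G'+G''$ with

$$
\operatorname{rank}G'=O(\sqrt n\log^dn),\qquad \mathbb E\operatorname{tr}G''=O(n\epsilon^s+1).
$$

Since $\log\det(I+G_0)\le\operatorname{rank}(G')\log(1+n)+\operatorname{tr}G''$, the redundancy is polynomial. The RKHS of $\kappa_0$ is infinite-dimensional and consists of continuous functions that vanish at infinity, so the general claim applies. ∎

### Proof of Theorem 2

Let $\psi\ne0$ be a smooth function with compact support in $(0,1)^d$. With independent uniform signs $\xi_{ji}$, put

$$
h(z)=a\sum_{j\ge1}2^{-j\beta}\sum_{i\in\{0,\dots,2^j-1\}^d}\xi_{ji}\,\psi(2^jz-i).
$$

**Smoothness.** The bumps at one level have disjoint supports. Let $\tau=\beta-\lfloor\beta\rfloor\in(0,1)$. The series and its derivatives up to order $\lfloor\beta\rfloor$ converge uniformly and are $O(a)$. Between points at distance $t$, a derivative of order $\lfloor\beta\rfloor$ of level $j$ changes by at most $Ca\,2^{-j\tau}\min(1,2^jt)$. The sum over $j$ is $O(at^\tau)$. So for a small constant $a$, every realization has $|h|\le1$ and Hölder norm at most one. For nonzero $h$, the row and column models then lie in $\mathcal M_\beta$.

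**Separation.** Level $j$ has $Q=2^{jd}$ signs. For $Q\ge8$, the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) provides $M\ge2^{Q/8}$ sign vectors at pairwise Hamming distance at least $Q/8$. Multiply the signs at level $j$ by each of these vectors. This gives $M\le 2^Q$ functions, each distributed as $h$. The density of $Z$ is bounded below on the cube, so their squared distances are at least $c_12^{-2j\beta}$ for some $c_1=c_1(\beta,d)>0$.

Choose the largest $j$ with $2^{j(2\beta+d)}\le c_1n/32$. Then the separation condition of Lemma 3 holds, and $\log M$ is at least a constant times $n^\theta$. So for every code some admissible $h$ satisfies $m_{2n}(f_h)\ge c_0n^\theta$ for all large $n$, with $c_0=c_0(\beta,d)>0$.

**Conclusion.** Put $c=c_0/2000$. If $\limsup r_n/n^\theta<c$, then (4) holds, and Theorem 1 contradicts consistency on $\mathcal M_\beta$.

For the last statement, polynomial redundancy at $f_0$ and $f_1$ gives $r_n=O(n^{1-\eta})$ for some $\eta>0$. Choosing $\beta$ so small that $\theta>1-\eta$ contradicts the bound just proved. ∎

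### Proof of Theorem 3

Call a block *homogeneous* if its environments share the conditional being encoded. Let $L^*$ be the negative log-likelihood of a block under the true conditionals.

**Step 1: The base code on homogeneous blocks.** Let $\epsilon=N^{-\beta/(2\beta+d)}$, so that $N\epsilon^2=\epsilon^{-d/\beta}=N^\theta$. A $\beta$-Hölder ball on $[0,1]^d$ has an $\epsilon$-net in supremum norm of log-size $O(\epsilon^{-d/\beta})$ (Kolmogorov and Tikhomirov 1959). Our net $\mathcal N$ therefore has $\log|\mathcal N|=O(N^\theta)$.

Let $\tilde f\in\mathcal N$ be closest to the true mechanism $f$. Their variances differ by $O(\epsilon)$, and their means by $O(\epsilon(1+|w|))$. The parents have uniformly bounded fourth moments, so each term $\log(f/\tilde f)$ has mean and variance $O(\epsilon^2)$. Moreover,

$$
L_0-L^*\le\log|\mathcal N|+\sum_i\log\frac{f(u_i\mid w_i)}{\tilde f(u_i\mid w_i)}.
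$$

Hence $L_0-L^*\le C_1N^\theta$ for a constant $C_1=C_1(\beta,d)$, both in expectation and, by Chebyshev's inequality, with probability tending to one. Take $\lambda\ge2C_1$. Since $L\le L_0+2\lambda N^\theta$, the redundancy bound follows.

**Step 2: Equal cost.** On a homogeneous block, condition on the parents. Let $\sigma e$ be the noise vector, with $e\sim N(0,I_N)$.

By Taylor's theorem, the vector of true means lies within squared distance

$$
O\big(N(N^\theta\log N)^{-2\beta/d}\big)=o(N^\theta)
$$

of the regression space. Write $|e|^2=A+A'$, where $A\sim\chi^2_{N-p}$ is the part orthogonal to this space and $A'\sim\chi^2_p$. The cross term between noise and approximation error has variance $o(N^\theta)$. So $\mathrm{RSS}=\sigma^2A+o_P(N^\theta)$.

Put $\bar e=|e|^2/N$. Since $p=O(N^\theta\log N)$,

$$
\frac A{N-p}-\bar e=\frac pN\Big(\frac A{N-p}-\frac{A'}p\Big)=O_P\Big(\frac{\sqrt p}N\Big)=o_P(N^{\theta-1}).
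$$

Also $\bar e=1+O_P(N^{-1/2})$ and $L^*=\frac N2\big(\log(2\pi\sigma^2)+\bar e\big)$. It follows that

$$
\hat L-L^*=\frac N2\big(\log\bar e+1-\bar e\big)+o_P(N^\theta)=o_P(N^\theta).
$$

By Step 1 and no-hypercompression, $-\log N\le L_0-L^*\le\lambda N^\theta/2$ with probability tending to one. So $\hat L+\lambda N^\theta$ lies in $[L_0,L_0+2\lambda N^\theta]$ with probability tending to one, and

$$
L=L^*+\lambda N^\theta+o_P(N^\theta). \tag{8}
$$

**Step 3: Inhomogeneous blocks.** Suppose a block contains environments $1$ and $2$ with different conditionals. For $g\in\mathcal F_\beta$, let $a_j(g)\le1$ be the Hellinger affinity between $g$ and the true conditional in environment $j$, averaged over the parents.

Each $a_j$ is continuous on the compact set $\mathcal F_\beta$. It equals one only at the true conditional, because the parents have full support. Hence $a_1(g)a_2(g)\le e^{-\delta}$ for all $g$ and some $\delta>0$. Subadditivity of the square root gives

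$$
\mathbb E\,e^{-(L_0-L^*)/2}\le|\mathcal N|\,e^{-\delta n}.
$$

Since $\log|\mathcal N|=o(n)$, Markov's inequality shows that $L\ge L_0\ge L^*+\delta n$ with probability tending to one.

**Step 4: Comparing candidates.** For every candidate, the terms $L^*$ add up to the same value, the negative log-likelihood of all $(X,Y)$ given $Z$. By (8) and Step 3, a candidate with an inhomogeneous block exceeds this value by at least a constant times $n$. A candidate whose blocks are all homogeneous exceeds it by

$$
\lambda n^\theta\sum_{U\in\{X,Y\}}\sum_{B\in\Pi_U}|B|^\theta+o_P(n^\theta),
$$

where $|B|$ is the number of environments in $B$.

As $\theta<1$, splitting a block strictly increases this double sum. For each graph, the correct partitions therefore minimize it uniquely. By Lemma 1, the minimum is strictly smaller for the true graph. There are finitely many candidates, so the true one is the unique minimizer with probability tending to one. ∎
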